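# Non-Linearity Recovering by Haar Networks: A Proof by a Single Variance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A short proof is given of the consistency theorem and the convergence rate theorem of Hasiewicz (2000) for networks based on the Haar approximation. As in that paper, the inputs are i.i.d. with a density bounded away from zero on [0,1), the non-linearity is bounded there, and the noise is zero-mean, white, of finite variance and independent of the inputs. A large error of the network forces one sum of uncorrelated variables with negative mean to be non-negative. Chebyshev's inequality for this sum yields, for suitably growing networks, consistency at continuity points and the rate $O(N^{-\rho/(2\rho+1)})$ in probability at points of Lipschitz exponent $\rho$. The proof needs no quotient lemma, no conditioning and no separate control of the random denominator. It uses no smoothness of the input density, and it extends to stable Hammerstein systems with square integrable non-linearity output.*

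**Keywords:** Haar networks, Regressogram, Pointwise convergence, Chebyshev's inequality, Hammerstein system.

## 1. INTRODUCTION

A natural way to recover a non-linear characteristic from noisy measurements is to average the outputs whose inputs fall near the point of interest. The modular networks of Hasiewicz (2000) compute such averages over dyadic cells. The two theorems of that paper state that the networks are pointwise consistent (Theorem 1) and give their rate of convergence for an optimally selected network size (Theorem 2).

The obstacle in proving these theorems is that the estimate is a ratio. Its denominator, the number $B$ of inputs in a cell, is random and may vanish. The proofs known to us for estimates of this type fall into two groups:

1. Quotient arguments (Greblicki *et al.*, 1984; Hasiewicz, 2000; recently Bladt and Lemvig, 2026, for decision trees);
2. Conditioning arguments (Györfi *et al.*, 2002, Chapter 4; for pointwise bounds, Ben-Hamou and Guyader, 2023, and Bettinger *et al.*, 2026).

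In the first group the numerator and the denominator are analysed separately and then recombined. Hasiewicz bounds two biases and two variances, determines the smoothness of the product of the non-linearity and the input density, and finally applies a lemma on quotients.

The second group provides the shortest earlier route that we know. The inputs are frozen, so that the averaged noise has variance $\sigma_z^2/B$. A second probabilistic estimate is then needed to remove $B$. For a cell of probability $p$, this is either the binomial inequality $E\{B^{-1};B>0\}\le 2/((N+1)p)$ together with a bound for $P\{B=0\}$ (Györfi *et al.*, 2002, Lemma 4.1), or a lower tail bound for $B$.

In this paper we clear the denominator before taking any expectation. What remains is one sum of uncorrelated terms, and one variance computation accounts for the noise, the fluctuations of $B$ and the empty cell together. The only result quoted in the proof of the two theorems is Chebyshev's inequality.

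The ingredients are not new. Turning an inequality for a ratio into a sign condition on a linear combination goes back to Geary (1930) and Fieller (1932). The same device underlies Huber's (1964) treatment of monotone estimating equations and, as we recall it, the large deviation analysis of kernel regression (Louani, 1999). Bounding the bias by the oscillation over a cell is standard in the second group above. Rates independent of the smoothness of the input density are also known, including for a Haar estimate in Hammerstein systems (Śliwiński *et al.*, 2013). Our contribution is the shorter proof obtained by combining these ideas.

Section 2 states the problem and Section 3 defines the estimate. Section 4 derives the basic inequality and consistency, and Section 5 the rate. Section 6, on which the proofs do not depend, examines sharpness. The Hammerstein system is treated in remarks.

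## 2. RECOVERING PROBLEM

A measurable function $R$ is to be recovered at a point $x_0\in[0,1)$ from the data

$$y_k=R(x_k)+z_k,\qquad k=1,\ldots,N, \tag{2.1}$$

under the following conditions.

**Assumption 1:** The inputs $x_k$ are i.i.d. with a density $f$.

**Assumption 2:** $Ez_k=0$, $Ez_k^2=\sigma_z^2<\infty$, and $Ez_kz_l=0$ for $k\ne l$.

**Assumption 3:** The sequence $\{z_k\}$ is independent of $\{x_k\}$.

**Assumption 4:** On $[0,1)$, $R$ is bounded and $f\ge\delta>0$.

These conditions follow from Assumptions 1–5 of Hasiewicz (2000). The finite input variance and the upper bound on $f$ required there will not be used. The noise values need only be uncorrelated.

We write $X_N=O(a_N)$ *in probability* if

$$\lim_{C\to\infty}\ \limsup_{N\to\infty}P\{|X_N|>Ca_N\}=0.$$

**Remark 1.** For the Hammerstein system, (2.1) is replaced by $y_k=\sum_{j\ge0}\lambda_jR(x_{k-j})+z_k$, with inputs indexed by all integers. As in the source paper, we then also assume

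$$\sigma_R^2=\operatorname{var}R(x_1)<\infty,\qquad \Lambda=\sum_{j\ge1}|\lambda_j|<\infty.$$

Put $\xi_k=R(x_k)-ER(x_k)$ and $\bar R(x)=\lambda_0R(x)+ER(x_1)\sum_{j\ge1}\lambda_j$. Then

$$y_k=\bar R(x_k)+z_k+\sum_{j\ge1}\lambda_j\xi_{k-j}, \tag{2.2}$$

where the series converges in mean square. The function to be recovered is $\bar R$. The symbol $x_0$, when written explicitly, always denotes the fixed point of interest and not the input at time zero.

## 3. NETWORK ESTIMATE

For an integer scale $m\ge0$, let $A$ be the cell $[n/2^m,(n+1)/2^m)$ containing $x_0$, and let $I_k$ be the indicator of $\{x_k\in A\}$. The trained network returns

$$R_N(x_0;m)=\frac{\sum_{k=1}^N I_ky_k}{\sum_{k=1}^N I_k}. \tag{3.1}$$

If the cell contains no input, we set the output to zero. Sections 4 and 5 are valid for any other convention as well.

Formula (3.1) also covers the modular networks. Each level of modules subdivides the cells dyadically, so a network with scale parameters $m_0,\ldots,m_i$ returns (3.1) with $m=m_0+\cdots+m_i$.

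Two quantities associated with the cell will be needed:

$$p=P\{x_k\in A\}\ge\delta2^{-m},\qquad \omega_m=\sup_{x\in A}|R(x)-R(x_0)|. \tag{3.2}$$

## 4. ACCURACY AND CONSISTENCY

Fix $t>0$. The proof rests on the implication

$$R_N(x_0;m)>R(x_0)+\omega_m+t\quad\Longrightarrow\quad T:=\sum_{k=1}^N I_k(z_k-t)\ge0. \tag{4.1}$$

If the cell is empty, this holds because $T=0$. Otherwise, multiply the premise by $\sum_k I_k$ and use $y_k\le R(x_0)+\omega_m+z_k$ for $x_k\in A$.

By Assumptions 1–3, each term of $T$ has mean $-pt$ and second moment $p(\sigma_z^2+t^2)$. The product of two distinct terms has mean $p^2t^2$, so the terms are uncorrelated. Chebyshev's inequality gives

$$P\{T\ge0\}\le\frac{\operatorname{var}T}{(ET)^2}\le\frac{Np(\sigma_z^2+t^2)}{(Npt)^2}.$$

Reversing the signs of $R$ and $z_k$ gives the same bound for errors in the other direction. Hence, for all $N\ge1$, $m\ge0$ and $t>0$,

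$$\boxed{\;P\big\{|R_N(x_0;m)-R(x_0)|>\omega_m+t\big\}\le\frac{2}{\delta}\,\frac{2^m}{N}\left(1+\frac{\sigma_z^2}{t^2}\right).\;} \tag{4.2}$$

Both theorems follow by choosing $t$.

**THEOREM 1.** *Let Assumptions 1–4 hold, and let the scale $m=m(N)$ satisfy*

$$m(N)\to\infty,\qquad 2^{m(N)}/N\to0. \tag{4.3}$$

*Then $R_N(x_0;m)\to R(x_0)$ in probability at every $x_0\in[0,1)$ at which $R$ is continuous.*

PROOF. Continuity gives $\omega_m\to0$. For each fixed $t>0$, the right-hand side of (4.2) tends to zero. ∎

This contains Theorem 1 of Hasiewicz (2000), which also requires continuity of $f$.

**Remark 2.** For the Hammerstein system (2.2), implication (4.1) holds with $\bar R$ in place of $R$, with $|\lambda_0|\omega_m$ in place of $\omega_m$, and with $T$ replaced by

$$\bar T=T+\sum_{j\ge1}\lambda_jS_j,\qquad S_j=\sum_{k=1}^NI_k\xi_{k-j}.$$

Each term of $S_j$ has mean zero and second moment $p\sigma_R^2$. The terms are orthogonal: for $k<l$, the centred factor $\xi_{k-j}$ is independent of $I_kI_l\xi_{l-j}$, which involves only later inputs. Thus $ES_j^2=Np\sigma_R^2$.

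Consequently $E\bar T=-Npt$. The triangle inequality for standard deviations gives

$$\operatorname{var}\bar T\le Np\Big(\sqrt{\sigma_z^2+t^2}+\Lambda\sigma_R\Big)^2\le2Np\,(\sigma_z^2+\Lambda^2\sigma_R^2+t^2).$$

Chebyshev's inequality now yields (4.2) for $\bar R$, with the factor 4 instead of 2 and with $\sigma_z^2+\Lambda^2\sigma_R^2$ instead of $\sigma_z^2$. The values of these constants play no role in Theorem 1 or in Theorem 2 below. Under the conditions of Remark 1, both theorems therefore hold for the Hammerstein system, with $\bar R(x_0)$ as the limit.

## 5. EFFICIENCY ANALYSIS

Suppose that, for some $\rho>0$ and $L\ge0$,

$$|R(x)-R(x_0)|\le L|x-x_0|^\rho\qquad\text{for all }x\text{ near }x_0. \tag{5.1}$$

This covers the three local smoothness classes of Hasiewicz (2000):

1. Lipschitz functions of order $r\in(0,1]$ satisfy (5.1) with exponent $r$.
2. Functions that are one or more times differentiable satisfy it with exponent 1.
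3. Locally constant functions satisfy it with every exponent.

The index $\rho$ of that paper is the smaller of the exponents of $R$ and $f$. Since (5.1) remains true when its exponent is lowered, the hypotheses of Theorem 2 there imply (5.1) with the same $\rho$.

**THEOREM 2.** *Let Assumptions 1–4 and condition (5.1) hold. For every scale satisfying (4.3),*

$$|R_N(x_0;m)-R(x_0)|=O\Big(\sqrt{2^m/N+2^{-2\rho m}}\Big)\quad\textit{in probability}. \tag{5.2}$$

*The order of this bound is minimized by*

$$m(N)=\left\lfloor\frac{\log_2N}{2\rho+1}\right\rfloor, \tag{5.3}$$

*and for this choice*

$$|R_N(x_0;m)-R(x_0)|=O\big(N^{-\rho/(2\rho+1)}\big)\quad\textit{in probability}. \tag{5.4}$$

PROOF. Taking $t=K\sqrt{2^m/N}$ in (4.2), we obtain

$$P\Big\{|R_N(x_0;m)-R(x_0)|>\omega_m+K\sqrt{2^m/N}\Big\}\le\frac2\delta\left(\frac{2^m}{N}+\frac{\sigma_z^2}{K^2}\right). \tag{5.5}$$

By (5.1), $\omega_m\le L2^{-\rho m}$ for large $m$. Letting first $N$ and then $K$ tend to infinity proves (5.2).

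Of the two terms under the root in (5.2), one increases with $m$ and the other decreases. Both equal $N^{-2\rho/(2\rho+1)}$ when $2^m=N^{1/(2\rho+1)}$, so their sum is never below this value. Rule (5.3) satisfies (4.3) and places $2^m$ within a factor 2 of $N^{1/(2\rho+1)}$. It therefore attains the minimal order, which is (5.4). ∎

**COROLLARY 1.** *Under Assumptions 1–4, if $R$ is Lipschitz of order $r\in(0,1]$ at $x_0$, then rule (5.3) with any $\rho\in(0,r]$ gives the rate (5.4), whatever the smoothness of $f$.*

If $f$ has Lipschitz order $s$, the choice $\rho=\min(r,s)$ gives Corollary 1 of the source paper. The choices $\rho=r$ and $\rho=r=1$ give its Corollaries 2 and 3.

**COROLLARY 2.** *Under Assumptions 1–4, if the scales $m(N)$ are bounded and $R$ is constant on the corresponding cells containing $x_0$, then the error is $O(N^{-1/2})$ in probability.*

This is (5.5) with $\omega_m=0$.

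## 6. COMPLEXITY SELECTION

In Theorem 2, as in the source paper, optimality means minimizing the bound (5.2). The following example shows that both terms of that bound can occur in the actual error.

Let the inputs be uniform on $[0,1)$, let the noise be i.i.d. standard normal, and let $R(x)=1+L|x-x_0|^r$ with $L\ge0$ and $0<r\le1$. Put $h=2^{-m}$. Then, for all $N$ and $m$,

$$P\Big\{|R_N(x_0;m)-R(x_0)|\ge\min\big(1,\ Lh^r/8+(2Nh)^{-1/2}\big)\Big\}\ge\frac1{128}. \tag{6.1}$$

To prove this, note that $B=\sum_kI_k$ has mean $Nh$, so $P\{B\le2Nh\}\ge1/2$ by Markov's inequality. Condition on any values of $I_1,\ldots,I_N$ with $B\le2Nh$.

If $B=0$, the absolute error is 1. Otherwise the error equals $Lh^rU+Z/\sqrt B$, where $U$ is the average of $(|x_k-x_0|/h)^r$ over the inputs in the cell and $Z$ is standard normal and independent of $U$. We have $0\le U\le1$ and

$$EU\ge h^{-2}\int_A|x-x_0|\,dx\ge\frac14.$$

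Hence $P\{U\ge1/8\}\ge1/8$. Since also $P\{Z\ge1\}>1/8$, inequality (6.1) follows.

Three conclusions can be drawn.

1. For $L>0$, no sequence of scales gives an error of smaller order than $N^{-r/(2r+1)}$ in this example. Rule (5.3) with $\rho=r$ is thus of optimal order for the Lipschitz class of order $r$.
2. When $f$ is rougher than $R$, the network need not be tuned to $f$. Corollary 1 with $\rho=r$ guarantees a faster rate than the choice $\rho=\min(r,s)$.
3. Corollary 4 of Hasiewicz (2000) asserts the rate $O(N^{-1/2})$ for any scales at which $R$ and $f$ are constant on the cell. Taking $L=0$ in (6.1) shows that this can fail when $m(N)\to\infty$. That corollary must be read with bounded scales, as in Corollary 2 above. The two theorems of the source paper are unaffected.

## 7. CONCLUSIONS

The consistency and rate theorems for Haar networks both follow from inequality (4.2), whose proof consists of one implication and one variance computation. Compared with the earlier arguments:

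1. The random denominator needs no estimate of its own, and the empty cell contributes no additional term.
2. Neither Haar approximation theory nor smoothness of the input density is used.
3. The inputs are never frozen, so the Hammerstein system, whose effective noise depends on past inputs, requires only one further orthogonality relation.

The method has two limitations. It bounds deviation probabilities, which is what the theorems assert, and does not by itself bound the mean square error. It also relies on non-negative averaging weights, so it does not apply directly to higher-order wavelets.
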